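# A LEAST SQUARES PROOF OF THE CHI-SQUARED LIMIT IN PARTIAL SLICED INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

In this article we give a short proof of the theorem of Chiaromonte, Cook and Li (2002) that the dimension test statistic of partial sliced inverse regression is asymptotically chi-squared. The assumptions are theirs: iid sampling, a predictor covariance common to all subpopulations, and the coverage, linearity and constant covariance conditions. An exact factorization places the statistic within a factor $1+o_p(1)$ of a residual sum of squares among slice means. The limit then follows from the law of large numbers and the central limit theorem, with second moments only. Under the same assumptions, the argument also covers slices cut at sample quantiles of a response that is continuous within subpopulations.

*Key words and phrases.* Central subspace, Ostrowski's inequality, rank test, SIR.

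**1. Introduction.** Sufficient dimension reduction seeks a few linear combinations of a predictor $\mathbf X\in\mathbb R^p$ that retain what $\mathbf X$ says about a response $Y$. When a categorical predictor $W$ divides the population into $C$ groups, such combinations can be estimated by *partial sliced inverse regression* (partial SIR), due to Chiaromonte, Cook and Li (2002), hereafter CCL. The method estimates a $p\times p$ matrix from $H$ slice means and infers its rank $d$ from the smallest sample eigenvalues.

That inference rests on the main theorem of CCL, their Proposition 4.2. Under common covariance, coverage, linearity and constant covariance conditions, $n$ times the sum of the $p-d$ smallest eigenvalues is asymptotically $\chi^2$ with $(H-d-C)(p-d)$ degrees of freedom. The original proof uses a limit theorem for singular values, an expansion of the standardized slice means and a calculation of their limiting covariance.

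The degrees of freedom point to a more direct explanation. They are those of a linear model with $H$ observations, $C+d$ regressors and $p-d$ responses. In this article we exhibit that model and bound the statistic above and below by multiples of its residual sum of squares, with both multipliers tending to 1. The only tools are the min–max formula for eigenvalues, the law of large numbers, the iid central limit theorem, and the Slutsky and continuous mapping theorems. No result of CCL is used.

Section 2 states the theorem and reviews earlier derivations. Section 3 introduces the linear model and the bound. Section 4 treats slices chosen from the data, and Section 5 contains closing comments. All proofs are in the Appendix.

**2. Partial sliced inverse regression.** For a matrix $\mathbf G$, let $\mathbf P_{\mathbf G}$ be the orthogonal projection on its column span, $\mathbf Q_{\mathbf G}=\mathbf I-\mathbf P_{\mathbf G}$, and $\|\mathbf G\|^2$ the sum of its squared entries. Eigenvalues $\lambda_j(\cdot)$ are indexed from largest to smallest.

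Let $W$ take each of the values $1,\dots,C$ with positive probability. Suppose that $\mathbf X$ has finite second moments, put $\boldsymbol\mu_w=\mathrm E(\mathbf X|W=w)$, and assume that

$$\mathrm{Cov}(\mathbf X|W=w)=\boldsymbol\Sigma,\qquad w=1,\dots,C, \tag{1}$$

with $\boldsymbol\Sigma$ positive definite. The standardized predictor is $\mathbf Z=\boldsymbol\Sigma^{-1/2}(\mathbf X-\boldsymbol\mu_W)$.

Within each subpopulation, the range of $Y$ is partitioned into slices. Number all the slices $h=1,\dots,H$, and let $w(h)$ be the subpopulation to which slice $h$ belongs. Let $J$ be the slice determined by $(W,Y)$, and suppose $\pi_h=\Pr(J=h)>0$ for all $h$. Until Section 4 the slices are fixed, as they are in the proof of CCL. The matrix of interest, their $\boldsymbol\Theta^{(W)}$, is

$$\boldsymbol\Theta=\sum_{h=1}^H\pi_h\,\mathrm E(\mathbf Z|J=h)\,\mathrm E(\mathbf Z|J=h)',\qquad d=\mathrm{rank}(\boldsymbol\Theta).$$

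Take an iid sample $(\mathbf X_i,W_i,Y_i)$, $i=1,\dots,n$. Let $n_h$ and $\bar{\mathbf X}_h$ be the count and the predictor mean in slice $h$, and let $\hat{\boldsymbol\mu}_w$ be the predictor mean in subpopulation $w$. With the pooled covariance $\hat{\boldsymbol\Sigma}=n^{-1}\sum_i(\mathbf X_i-\hat{\boldsymbol\mu}_{W_i})(\mathbf X_i-\hat{\boldsymbol\mu}_{W_i})'$, the partial SIR estimate is

$$\hat{\boldsymbol\Theta}=\hat{\boldsymbol\Sigma}^{-1/2}\hat{\mathbf B}\,\hat{\boldsymbol\Sigma}^{-1/2},\qquad 
\hat{\mathbf B}=\sum_{h=1}^H\frac{n_h}{n}(\bar{\mathbf X}_h-\hat{\boldsymbol\mu}_{w(h)})(\bar{\mathbf X}_h-\hat{\boldsymbol\mu}_{w(h)})'. \tag{2}$$

It is defined when all $n_h>0$ and $\hat{\boldsymbol\Sigma}$ is nonsingular, an event whose probability tends to 1.

2.1. *The test for rank.* The hypothesis $d=m$ is tested with

$$T(m)=n\sum_{j=m+1}^p\lambda_j(\hat{\boldsymbol\Theta}).$$

The theorem to be proved is the following. Here $p$, $C$ and $H$ are fixed, and $\chi^2_0$ is the point mass at 0.

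**PROPOSITION 2.1** (CCL, Proposition 4.2). *Assume* (1). *Suppose that, conditionally on* $W=w$ *for each* $w$,

(a) $Y\perp\!\!\!\perp\mathbf Z\,|\,\mathbf P_{\boldsymbol\Theta}\mathbf Z$,

(b) $\mathrm E(\mathbf Z|\mathbf P_{\boldsymbol\Theta}\mathbf Z)=\mathbf P_{\boldsymbol\Theta}\mathbf Z$,

(c) $\mathrm{Cov}(\mathbf Z|\mathbf P_{\boldsymbol\Theta}\mathbf Z)=\mathbf Q_{\boldsymbol\Theta}$.

*Then* $T(d)$ *converges in distribution to* $\chi^2_{(H-d-C)(p-d)}$ *as* $n\to\infty$.

Conditions (a), (b) and (c) are the coverage, linearity and constant covariance conditions, respectively.

2.2. *Earlier derivations.* Li (1991) obtained the case $C=1$ for normal predictors. Cook (1998, Chapter 11), Bura and Cook (2001) and CCL derive their limits from the theorem of Eaton and Tyler (1994) on singular values of random matrices. Ni and Cook (2006) and Wen and Cook (2007) remove assumption (1) by developing estimators and tests that minimize a discrepancy function.

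General treatments of rank tests offer other routes. Al-Sadoon (2017) proceeds through estimators of null spaces, and Chen and Fang (2019) through a variational formula and the delta method. The shortest route we know is that of Portier and Delyon (2014; Proposition 6 of the arXiv version), who dispense with the Eaton–Tyler theorem. They assume that the whole estimated matrix is asymptotically normal at rate $\sqrt n$. They conclude that the limit is a weighted sum of chi-squares, with weights given by the eigenvalues of a projected covariance matrix.

To obtain Proposition 2.1 from their result, one must still verify the normality assumption, allowing for the estimated covariance, means and slice proportions. One must then compute the projected covariance and show that it is idempotent of the right rank. The proof below needs neither of these steps, nor a general theorem on rank tests.

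Its ingredients are classical, and our contribution is their arrangement. Isolating small roots by eliminating the block that carries the large ones goes back at least to Hsu (1941), and Cragg and Donald (1996) study rank tests based on elimination. The inequality we use is Ostrowski's (1959). Its use for discarding an off-diagonal block at a small relative error is familiar in numerical analysis [Eisenstat and Ipsen (1995), Kahan (2012)]. Our residual sum of squares is, up to normalization, the overidentification statistic of Sargan (1958) with slice indicators as instruments. Windmeijer (2024) develops the connection between such statistics and rank tests.

**3. Reduction to a residual sum of squares.** The eigenvalues of $\hat{\boldsymbol\Theta}$ are the roots of $\det(\hat{\mathbf B}-\theta\hat{\boldsymbol\Sigma})=0$. These roots do not change when $\mathbf X$ is shifted within subpopulations or multiplied by a nonsingular matrix. We may therefore replace $\mathbf X$ by $\boldsymbol\Gamma'\mathbf Z$, where $\boldsymbol\Gamma$ is orthogonal and its first $d$ columns span the range of $\boldsymbol\Theta$. This preserves (a)–(c). From now on, then,

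$$\mathbf X=\mathbf Z=\begin{pmatrix}\mathbf U\\ \mathbf V\end{pmatrix},\qquad \boldsymbol\mu_w=0,\qquad\boldsymbol\Sigma=\mathbf I_p,\qquad \boldsymbol\Theta=\begin{pmatrix}\boldsymbol\Theta_1&0\\0&0\end{pmatrix}, \tag{3}$$

where $\mathbf U\in\mathbb R^d$, $\mathbf V\in\mathbb R^q$ with $q=p-d$, and $\boldsymbol\Theta_1$ is positive definite. If $d=p$, then $T(d)=0$ and there is nothing to prove, so we take $q\ge1$. If $d=0$, the blocks involving $\mathbf U$ are simply absent.

Let $\mathbf e_1,\dots,\mathbf e_C$ be the standard basis of $\mathbb R^C$. Define matrices $\mathbf F$, $\mathbf A$ and $\mathbf N$, of sizes $H\times C$, $H\times d$ and $H\times q$, whose $h$th rows are, respectively,

$$\sqrt{n_h}\,\mathbf e_{w(h)}',\qquad \sqrt{n_h}\,\bar{\mathbf U}_h',\qquad \sqrt{n_h}\,\bar{\mathbf V}_h'.$$

Regress $\mathbf N$ on $(\mathbf F,\mathbf A)$ by least squares:

$$\mathbf N=\mathbf F\mathbf L+\mathbf A\mathbf K+\mathbf R,\qquad \mathbf R=\mathbf Q_{(\mathbf F,\mathbf A)}\mathbf N. \tag{4}$$

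This is a weighted regression of the slice means of $\mathbf V$ on those of $\mathbf U$, with one intercept for each subpopulation. The next statement is purely algebraic.

**PROPOSITION 3.1.** *Suppose that* $\hat{\boldsymbol\Theta}$ *is defined and that* $(\mathbf F,\mathbf A)$ *has full column rank. Then*

$$n\hat{\boldsymbol\Theta}=\mathbf S'\begin{pmatrix}\mathbf A'\mathbf Q_{\mathbf F}\mathbf A&0\\0&\mathbf R'\mathbf R\end{pmatrix}\mathbf S,\qquad \mathbf S=\begin{pmatrix}\mathbf I_d&\mathbf K\\0&\mathbf I_q\end{pmatrix}\hat{\boldsymbol\Sigma}^{-1/2}. \tag{5}$$

*If, in addition, every eigenvalue of* $\mathbf A'\mathbf Q_{\mathbf F}\mathbf A$ *is at least* $\|\mathbf R\|^2$, *then*

$$\lambda_{\min}(\mathbf S'\mathbf S)\,\|\mathbf R\|^2\le T(d)\le\lambda_{\max}(\mathbf S'\mathbf S)\,\|\mathbf R\|^2. \tag{6}$$

The factor $\mathbf S$ absorbs both the estimation of the covariance and the off-diagonal block. Since the error in (6) is relative, it suffices that $\mathbf S$ tend to $\mathbf I_p$, at any rate. Under the conditions of Proposition 2.1, the regressors in (4) have order $\sqrt n$ and the responses are asymptotically independent standard normals. Each of the $p-d$ responses therefore contributes $H-C-d$ residual degrees of freedom.

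**4. Slices chosen from the data.** In applications the slices are usually formed after the responses have been seen. Because the proof requires only limits of slice sums, this case takes a few more lines.

**PROPOSITION 4.1.** *Let the assumptions of Proposition* 2.1 *hold for a fixed system of slices, which defines* $J_i$, $\boldsymbol\Theta$ *and* $d$. *Compute* $T(d)$ *instead from labels* $\hat J_i$ *that satisfy* $w(\hat J_i)=W_i$ *and are functions of* $(W_1,Y_1),\dots,(W_n,Y_n)$. *If*

$$\delta_n=n^{-1}\#\{i:\hat J_i\ne J_i\}\xrightarrow{p}0,$$

*then* $T(d)$ *again converges in distribution to* $\chi^2_{(H-d-C)(p-d)}$.

*The condition on* $\delta_n$ *holds if, within each subpopulation,* $Y$ *has a continuous distribution and the two systems are cut at population and sample quantiles of the same fixed orders.*

**5. Discussion.** The proof shows where each assumption is used. The pooled covariance enters the limit only through its consistency, so no fourth moments are needed. The estimated means and slice proportions are handled by the projection in (4), so their fluctuations are never calculated.

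For fixed slices, conditions (a)–(c) serve only to give $\mathrm{Cov}(\mathbf V|J)=\mathbf I_q$, because $\mathrm E(\mathbf V|J)=0$ already follows from the form of $\boldsymbol\Theta$ in (3). If they are dropped and (1) is retained, the same proof gives the limit $\|\mathbf Q_0\mathbf N_0\|^2$. Here $\mathbf Q_0$ is the projection defined in the Appendix, and the rows of $\mathbf N_0$ are independent centered normal vectors with covariances $\mathrm{Cov}(\mathbf V|J=h)$. This is a weighted chi-squared limit of the kind found by Bura and Cook (2001) for $C=1$.

We have not considered settings in which $p$, $C$ or $H$ grows with $n$.

## APPENDIX

**LEMMA A.1** [Ostrowski (1959)]. *If* $\mathbf D$ *is positive semidefinite and* $\mathbf S$ *is nonsingular, both* $p\times p$, *then for every* $j$

$$\lambda_{\min}(\mathbf S'\mathbf S)\,\lambda_j(\mathbf D)\le\lambda_j(\mathbf S'\mathbf D\mathbf S)\le\lambda_{\max}(\mathbf S'\mathbf S)\,\lambda_j(\mathbf D).$$

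PROOF. By the Courant–Fischer formula, $\lambda_j(\mathbf G)$ for symmetric $\mathbf G$ is the maximum, over $j$-dimensional subspaces $\mathcal L$, of the minimum of $\mathbf x'\mathbf G\mathbf x/\mathbf x'\mathbf x$ over nonzero $\mathbf x\in\mathcal L$. With $\mathbf y=\mathbf S\mathbf x$,

$$\frac{\mathbf x'\mathbf S'\mathbf D\mathbf S\mathbf x}{\mathbf x'\mathbf x}=\frac{\mathbf y'\mathbf D\mathbf y}{\mathbf y'\mathbf y}\cdot\frac{\mathbf x'\mathbf S'\mathbf S\mathbf x}{\mathbf x'\mathbf x}.$$

The first factor is nonnegative, and the second lies between the extreme eigenvalues of $\mathbf S'\mathbf S$. As $\mathcal L$ ranges over all $j$-dimensional subspaces, so does $\mathbf S\mathcal L$. $\square$

PROOF OF PROPOSITION 3.1. The columns of $\mathbf F$ have disjoint supports, and the $n_h$-weighted average of the slice means in subpopulation $w$ is $\hat{\boldsymbol\mu}_w$. Hence the $h$th row of $\mathbf Q_{\mathbf F}(\mathbf A,\mathbf N)$ is $\sqrt{n_h}(\bar{\mathbf X}_h-\hat{\boldsymbol\mu}_{w(h)})'$, and $n\hat{\mathbf B}$ is the Gram matrix of the columns of $\mathbf Q_{\mathbf F}(\mathbf A,\mathbf N)$. By (4),

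$$\mathbf Q_{\mathbf F}(\mathbf A,\mathbf N)=(\mathbf Q_{\mathbf F}\mathbf A,\ \mathbf R)\begin{pmatrix}\mathbf I_d&\mathbf K\\0&\mathbf I_q\end{pmatrix},\qquad(\mathbf Q_{\mathbf F}\mathbf A)'\mathbf R=0.$$

Substitution in (2) gives (5).

The eigenvalues of $\mathbf R'\mathbf R$ are nonnegative and sum to $\|\mathbf R\|^2$. Under the additional hypothesis, they are therefore the $q$ smallest eigenvalues of the block diagonal matrix in (5). Summing Lemma A.1 over $j>d$ gives (6). $\square$

PROOF OF PROPOSITION 2.1.

*The regressors.* By (3) and the law of large numbers,

$$\hat{\boldsymbol\Sigma}\xrightarrow{p}\mathbf I_p,\qquad n^{-1/2}(\mathbf F,\mathbf A)\xrightarrow{p}(\mathbf F_0,\mathbf A_0), \tag{7}$$

where $(\mathbf F_0,\mathbf A_0)$ has $h$th row $\sqrt{\pi_h}\,(\mathbf e_{w(h)}',\ \mathrm E(\mathbf U|J=h)')$. The columns of $\mathbf F_0$ are nonzero and orthogonal. Also $\mathbf A_0'\mathbf A_0=\boldsymbol\Theta_1$ is positive definite, and $\mathbf F_0'\mathbf A_0=0$ because $\mathrm E(\mathbf U|W)=0$. Thus $(\mathbf F_0,\mathbf A_0)$ has full column rank $C+d$, and $\mathbf Q_0=\mathbf Q_{(\mathbf F_0,\mathbf A_0)}$ has rank $H-C-d$.

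*The responses.* Condition (a) says that the law of $\mathbf V$ given $(W,Y,\mathbf U)$ is its law given $(W,\mathbf U)$. By (b) and (c), this law has mean 0 and covariance $\mathbf I_q$. Averaging over $\mathbf U$,

$$\mathrm E(\mathbf V|W,Y)=0,\qquad\mathrm E(\mathbf V\mathbf V'|W,Y)=\mathbf I_q. \tag{8}$$

The events $\{J=h\}$ are disjoint and determined by $(W,Y)$. So the $Hq$ coordinates of the vectors $\pi_h^{-1/2}\,\mathrm{Ind}(J=h)\mathbf V$, $h=1,\dots,H$, are uncorrelated, with mean 0 and variance 1. The $h$th row of $\mathbf N$ is $n_h^{-1/2}\sum_i\mathrm{Ind}(J_i=h)\mathbf V_i'$, and $n_h/n\xrightarrow{p}\pi_h$. The central limit theorem and Slutsky's theorem now give

$$\mathbf N\xrightarrow{d}\mathbf N_0, \tag{9}$$

where $\mathbf N_0$ is an $H\times q$ matrix of independent standard normal variables.

*The statistic.* The projection $\mathbf Q_{\mathbf G}$ is unchanged by rescaling $\mathbf G$, and is continuous in $\mathbf G$ at full column rank. Hence (7) and (9) give

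$$\|\mathbf R\|^2\xrightarrow{d}\|\mathbf Q_0\mathbf N_0\|^2\sim\chi^2_{(H-C-d)q}.$$

They also show that the least squares coefficients in (4) are $O_p(n^{-1/2})$, so that $\mathbf S\xrightarrow{p}\mathbf I_p$. Finally, $n^{-1}\mathbf A'\mathbf Q_{\mathbf F}\mathbf A\xrightarrow{p}\boldsymbol\Theta_1$, so the eigenvalues of $\mathbf A'\mathbf Q_{\mathbf F}\mathbf A$ diverge in probability while $\|\mathbf R\|^2=O_p(1)$.

All hypotheses of Proposition 3.1 therefore hold with probability tending to 1, and (6) yields

$$T(d)=\{1+o_p(1)\}\,\|\mathbf R\|^2\xrightarrow{d}\chi^2_{(H-d-C)(p-d)}.\qquad\square$$

PROOF OF PROPOSITION 4.1. Proposition 3.1 holds for any assignment of observations to slices of their own subpopulations, and $\hat{\boldsymbol\Sigma}$ does not involve the slices. It is thus enough to check that (7) and (9) persist.

Fix $h$ and put $\varepsilon_i=\mathrm{Ind}(\hat J_i=h)-\mathrm{Ind}(J_i=h)$, so that $n^{-1}\sum_i\varepsilon_i^2\le\delta_n$. Then $|n^{-1}\sum_i\varepsilon_i|\le\delta_n$ and, by the Cauchy–Schwarz inequality,

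$$\Big\|n^{-1}\sum_i\varepsilon_i\mathbf U_i\Big\|^2\le\delta_n\,n^{-1}\sum_i\|\mathbf U_i\|^2\xrightarrow{p}0.$$

So $n_h/n$ and $\bar{\mathbf U}_h$ keep their limits, which gives (7).

Given all the $(W_j,Y_j)$, the $\varepsilon_i$ are constants and the $\mathbf V_i$ are independent, with moments (8). Since $0\le\delta_n\le1$,

$$\mathrm E\Big\|n^{-1/2}\sum_i\varepsilon_i\mathbf V_i\Big\|^2\le q\,\mathrm E(\delta_n)\to0,$$

which gives (9).

For the last assertion, let $c$ and $\hat c$ be the population and sample quantiles of order $\alpha$ in one subpopulation, and let $\hat G$ be the empirical distribution function of its responses. The proportion of these responses that the two cut points classify differently is $|\hat G(\hat c)-\hat G(c)|$. Almost surely there are no ties, so $\hat G(\hat c)\to\alpha$. By continuity and the law of large numbers, $\hat G(c)\to\alpha$ as well. Summing over the finitely many cut points gives $\delta_n\xrightarrow{p}0$. $\square$
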